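# The exact cost of adaptation over running weighted means of unrestricted span

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector of $p$ means is observed with independent normal errors of known variance $\sigma^2$. The candidate estimators are all running, symmetrically weighted means, of any span and with reflection at the boundary, whose weights have sum 1 and absolute sum at most a fixed $c\ge1$. For every $\lambda>1$, we find the smallest remainder in an oracle inequality with leading constant $\lambda$. It is $(2\kappa_c(\lambda)+o(1))\sigma^2\log p\log\log p$, where $\kappa_c$ is explicit in terms of the large deviation rate of the arcsine law. We deduce the exact asymptotic minimax risk over mean vectors whose oracle risk is at most a given multiple of $\sigma^2\log p\log\log p$. One estimator, which is not computationally practical, attains all these bounds. By contrast, minimizing $C_p$ over all nonnegative weights incurs loss at least $\sigma^2p^{1/2-o(1)}$, in probability, when the mean is zero.

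*MSC:* Primary 62G08; secondary 62C20, 11B30

*Keywords:* Oracle inequality; Exact constant; Running weighted average; Estimated risk; Large spectrum; Freiman's theorem

## 1. Introduction

Suppose that the $p\times1$ observation vector satisfies

$$y=\eta+e,\qquad e\sim N(0,\sigma^2I_p),\tag{1.1}$$

with $\eta$ unknown and $\sigma^2$ known. The cell averages in a balanced normal one-way layout have this form. We use the unnormalized risk $R(\hat\eta,\eta)=E|\hat\eta-\eta|^2$.

Extend $y$ to the cyclic group $G=\mathbb Z/2p\mathbb Z$ by the reflection $y_{1-i}=y_i$. A weight vector $t\in\mathbb R^G$ defines the *running weighted mean*

$$[S(t)y]_i=\sum_{x\in G}t_xy_{i+x},\qquad1\le i\le p.$$

For $c\ge1$, define the parameter set and its *oracle risk* by

$$N_c=\Big\{t:\ t_x=t_{-x},\ \sum_xt_x=1,\ \sum_x|t_x|\le c\Big\},\qquad r_c(\eta)=\min_{t\in N_c}R(S(t)y,\eta).$$

**Example 1.** *Nonnegative weights.* The set $N_1$ consists of all symmetric probability vectors. They may have gaps and many modes, as do seasonal averages of unknown period.

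**Example 2.** *Signed weights.* Taking $c>1$ admits negative weights, as used by kernels of higher order.

Beran (2007) studied running means of fixed span as a leading example of a parametric family of symmetric linear estimators. His theorems show that minimizing estimated risk attains the oracle risk up to $o(p)$ when $|\eta|^2/p$ is bounded. We ask what it costs, exactly, to leave every weight free. The family then has $p$ parameters, as many as the mean vector itself. Nevertheless the cost, measured against any multiple $\lambda>1$ of the oracle risk, is only a constant times $\log p\log\log p$. This paper finds the constant.

Several earlier results bear on the question.

- For ordered smoothers, Kneip (1994) and Bellec and Yang (2020) obtained remainders that do not depend on $p$. Beran and Dümbgen (1998) treated monotone shrinkage. Running means are neither ordered nor monotone in frequency.
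- Convex aggregation (Bellec, 2018) applies to $N_1$. For bounded $|\eta|^2/p$ it gives leading constant 1, with a remainder of order $(p\log p)^{1/2}$.
- Closest in aim are the adaptive filters of Juditsky and Nemirovski (2009) and Ostrovskii et al. (2018). These are efficiently computable, but their bounds multiply the oracle's variance by at least a logarithm.
- With no bound on $\sum|t_x|$, the oracle is essentially ideal diagonal shrinkage, for which a factor $2\log p$ is unavoidable (Donoho and Johnstone, 1994).

To our knowledge, the optimal remainder for $N_c$ has not been determined in the literature. Our proofs use results on large Fourier coefficients due to Chang (2002) and Lee (2017), together with the form of Freiman's theorem proved by Green and Ruzsa (2007).

## 2. Adaptive running weighted means

Write $L=\log p$ and $H=\log p\log\log p$. The Cramér rate function of the cosine of a uniform angle is

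$$I(s)=\sup_{\theta\ge0}\Big[\theta s-\log\frac1{2\pi}\int_0^{2\pi}e^{\theta\cos u}\,du\Big],\qquad0\le s<1.$$

It is differentiable, convex and strictly increasing. It satisfies $I(s)\ge s^2$, with $I(s)\sim s^2$ as $s\to0$ and $I(s)\to\infty$ as $s\to1$. Put

$$\kappa_c(\lambda)=\sup_{0<s<1}\frac{1-\lambda(1-s)^2}{I(s/c)},\qquad\lambda>1.\tag{2.1}$$

This function is positive, convex and at most $c^2\lambda/(\lambda-1)$. In particular, it is continuous.

We make two assumptions.

**A1.** Model (1.1) holds, with $\sigma^2$ known.

**A2.** The bound $c\ge1$ does not depend on $p$.

Infima over $\hat\eta$ below range over all estimators.

**Theorem 1.** *Under A1 and A2, for every $\lambda>1$,*

$$\lim_{p\to\infty}\ \inf_{\hat\eta}\ \sup_{\eta\in\mathbb R^p}\frac{R(\hat\eta,\eta)-\lambda r_c(\eta)}{\sigma^2H}=2\kappa_c(\lambda).\tag{2.2}$$

*One sequence of estimators, depending only on $c$ and $\sigma^2$, attains this limit for every $\lambda>1$.*

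The constant can be read from the least favorable means. These are sums of $m$ sinusoids at unrelated frequencies, each with energy just below the detection limit $2\sigma^2L$. No estimator recovers them. The oracle can give all $m$ frequencies the eigenvalue $s$ at a variance of about $\sigma^2e^{mI(s/c)}$, which is negligible until $m$ reaches $(\log L)/I(s/c)$. The main work is to prove that no other mean is asymptotically harder.

The second theorem gives the best attainable ratio of risk to oracle risk bound on the scale $H$.

**Theorem 2.** *Assume A1 and A2. For $\tau>0$, let $s_\tau$ be the unique root in $(0,1)$ of $2(1-s)^2=\tau I(s/c)$. Then*

$$\lim_{p\to\infty}\ \inf_{\hat\eta}\ \sup_{r_c(\eta)\le\tau\sigma^2H}\frac{R(\hat\eta,\eta)}{\tau\sigma^2H}=\frac1{(1-s_\tau)^2}.\tag{2.3}$$

*The estimators of Theorem 1 attain this limit for every $\tau$.*

Minimizing estimated risk does not approach these bounds.

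**Theorem 3.** *Assume A1 with $\eta=0$. Let $\hat t$ minimize $|y-S(t)y|^2+2\sigma^2\operatorname{tr}S(t)$ over $N_1$. For every $\varepsilon>0$,*

$$\lim_{p\to\infty}\mathrm P\big[\,|S(\hat t)y|^2\ge\sigma^2p^{1/2-\varepsilon}\big]=1,$$

*although $r_1(0)=\sigma^2$.*

**Example 1** (*continued*). For $c=1$, the limiting efficiency $(1-s_\tau)^2$ equals $.25$, $.5$ and $.9$ at approximately $\tau=1.9$, $11.4$ and $680$. Also $\kappa_1(\lambda)\sim1/(\lambda-1)$ as $\lambda\downarrow1$, and $\kappa_1(\lambda)\to0$ as $\lambda\to\infty$.

**Example 2** (*continued*). For $c>1$, $\kappa_c(\lambda)$ decreases to the positive limit $1/I(1/c)$. Once negative weights are allowed, part of the remainder persists however large the fixed leading constant.

## 3. Discussion

The optimal estimator is not itself a running mean. It combines a superpolynomial number of candidates and serves to identify the statistical limit. Assumption A1 is stronger than the strong Gauss–Markov model of Beran (2007), and the factor 2 in (2.2) comes from the normal tail.

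Beran's span 3 example also requires the eigenvalues of $S(t)$ to lie in $[0,1]$. If $N_1$ is restricted in this way, the upper bound in (2.2) continues to hold. The remark in Section 4.4 shows that the order $H$ remains correct. We have not determined the constant for that subfamily.

## 4. Proofs

Take $\sigma=1$, and let $\Gamma=\{0,\dots,p-1\}\subset G$. Write $\#A$ for the cardinality of $A$, and $|\cdot|_A$ for the Euclidean norm over the coordinates in $A$.

The vectors $(\cos[\pi j(i-\frac12)/p])_{1\le i\le p}$, $j\in\Gamma$, are orthogonal eigenvectors of every $S(t)$ with $t\in N_c$. The eigenvalues are

$$s_j=s_j(t)=\sum_xt_x\chi_j(x),\qquad\chi_j(x)=\cos(\pi jx/p).$$

In the normalized eigenbasis the model is $z=\xi+w$, with $w$ standard normal, and

$$R(S(t)y,\eta)=d(t)+\sum_{j\in\Gamma}(1-s_j)^2\xi_j^2,\qquad d(t)=\sum_{j\in\Gamma}s_j^2.$$

Since $s_0=1$ and the identity is a candidate, $d(t)\ge1$ and $1\le r_c(\eta)\le p$. Parseval's identity gives

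$$d(t)\le2p\sum_xt_x^2=2d(t)-1+s_p^2\le2c^2d(t).\tag{4.1}$$

To handle signed weights, define a probability on $G\times\{-1,1\}$ by

$$\mu(x,\pm1)=\frac{t_x^\pm}{c}+\frac{1-c^{-1}\sum_{x'}|t_{x'}|}{4p}.$$

Let $\nu_0$ be uniform on this space, and put $\varphi_j(x,\pm1)=\pm\chi_j(x)$. By Jensen's inequality and (4.1),

$$E_\mu\varphi_j=s_j/c,\qquad\mathrm{KL}(\mu\|\nu_0)\le\log\Big(4p\sum\mu^2\Big)\le\log(4d(t)+1)\le\log5d(t).\tag{4.2}$$

Five propositions precede the proof of Theorem 1. The first is the multiplicative update argument of Zhang (2002) and Lee (2017).

**Proposition 1.** *Let $A\subset\Gamma$, $\gamma>0$ and $D\ge1$. There is a set $\mathcal G(A,\gamma,D)\subset\mathbb R^\Gamma$ with*

$$\log\#\mathcal G(A,\gamma,D)\le2c^2\gamma^{-2}\log(5D)\log(2\#A+1)$$

*such that, for every $t\in N_c$ with $d(t)\le D$, some member $g$ satisfies $|g_j-s_j|\le\gamma$ for all $j\in A$.*

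*Proof.* Put $b=\gamma/c$ and start from $\nu=\nu_0$. Whenever some $\varphi\in\{\pm\varphi_j:j\in A\}$ has $E_\mu\varphi-E_\nu\varphi>b$, replace $\nu$ by the probability proportional to $e^{b\varphi}\nu$. By Hoeffding's lemma, this lowers $\mathrm{KL}(\mu\|\nu)$ by

$$bE_\mu\varphi-\log E_\nu e^{b\varphi}\ge b^2/2.$$

By (4.2), the process stops within $2b^{-2}\log5D$ steps. Let $\mathcal G$ consist of the vectors $(cE_\nu\varphi_j)_j$ produced by all update sequences of at most this length. □

Call $J\subset\Gamma$ *$Q$-dissociated* if $\sum_{j\in J}k_jj=0$ in $G$, with integers $|k_j|\le Q$, forces every $k_j=0$. For any $J$, let $\langle J\rangle$ be the set of $i\in\Gamma$ such that $ki=\sum_{j\in J}k_jj$ for some $1\le k\le Q$ and $|k_j|\le Q$. A maximal $Q$-dissociated subset $J$ of $A$ satisfies $A\subset\langle J\rangle$. Because $G$ is cyclic,

$$\#\langle J\rangle\le Q^2(2Q+1)^{\#J}.\tag{4.3}$$

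The next result is Chang's lemma with the exact rate function in place of a quadratic. It follows the entropy proofs of Impagliazzo et al. (2014) and Lee (2017).

**Proposition 2.** *There are nonnegative, nondecreasing functions $I_Q$, not depending on $p$ and converging pointwise to $I$ on $[0,1)$ as $Q\to\infty$, such that*

$$\sum_{j\in J}I_Q(s_j/c)\le\log5d(t)$$

*for every $t\in N_c$ and every $Q$-dissociated $J$.*

*Proof.* Expand $e^{\theta\cos u}=\sum_k\Phi_k(\theta)e^{\mathrm iku}$, and put

$$\rho_Q(\theta)=\sum_{|k|>Q}|\Phi_k(\theta)|,\qquad I_Q(s)=\sup_{\theta\ge0}\big[\theta s-\log\{\Phi_0(\theta)+\rho_Q(\theta)\}\big].$$

These functions have the stated properties because $\rho_Q(0)=0$ and $\rho_Q(\theta)\downarrow0$.

Each of $e^{\pm\theta\cos u}$ is bounded above by a trigonometric polynomial of degree $Q$ with constant term $\Phi_0(\theta)+\rho_Q(\theta)$. Dissociativity therefore gives

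$$E_{\nu_0}\exp\sum_{j\in J}\theta_j\varphi_j\le\prod_{j\in J}\{\Phi_0(\theta_j)+\rho_Q(\theta_j)\}.$$

Apply the entropy inequality $E_\mu f\le\mathrm{KL}(\mu\|\nu_0)+\log E_{\nu_0}e^f$ to $f=\sum_J\theta_j\varphi_j$. Then use (4.2) and optimize each $\theta_j$. □

**Proposition 3.** *For $\gamma,\delta>0$ there is $C=C(c,\gamma,\delta)$ with the following property. For every $p$ and $D\ge1$, there is a family $\mathcal P$ of at most $(2p)^C$ subsets of $\Gamma$, each of size at most $CD$, such that every $t\in N_c$ with $d(t)\le D$ satisfies*

$$\#\big(\{j\in\Gamma:s_j\ge\gamma\}\setminus P\big)\le\delta D\quad\text{for some }P\in\mathcal P.$$

*Proof.* Let $\mathcal E(A)$ count the solutions of $j_1+j_2=j_3+j_4$ in $A\subset G$. We use two published theorems, valid in every abelian group.

- *Balog–Szemerédi–Gowers* (Tao and Vu, 2006, Section 2.5). If $\mathcal E(A)\ge(\#A)^3/K$, then some $A'\subset A$ has $\#A'\ge\#A/K'$ and $\#(A'+A')\le K'\#A'$, where $K'$ depends only on $K$.
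- *Green and Ruzsa* (2007, Theorem 1.1). Such an $A'$ lies in the sum of a subgroup and a progression $\{v_0+\sum_{i\le k}l_iv_i:0\le l_i<L_i\}$. This sum has size at most $K''\#A'$, and $k$ and $K''$ are bounded in terms of $K'$.

Every subgroup of $G$ has one generator, so $G$ contains at most $(2p)^{2k+2}$ sums of this kind.

Suppose that $A\subset\{j\in\Gamma:s_j\ge\gamma\}$ and $\#A>\delta D$. Put $f(x)=\sum_{j\in A}e^{\mathrm i\pi jx/p}$, so that $\sum_x|f(x)|^4=2p\,\mathcal E(A)$. Hölder's inequality and (4.1) give

$$(\gamma\#A)^4\le\Big(\sum|t_x||f(x)|\Big)^4\le\Big(\sum|t_x|\Big)^2\sum t_x^2\sum|f(x)|^4\le2c^4D\,\mathcal E(A).$$

The two theorems thus apply with $K=2c^4/(\gamma^4\delta)$.

Start from the whole set $\{j\in\Gamma:s_j\ge\gamma\}$, whose size is at most $D/\gamma^2$. Remove the resulting sums one at a time until at most $\delta D$ elements remain. Each step removes at least $\delta D/K'$ elements, so there are at most $K'/(\gamma^2\delta)$ steps. Let $\mathcal P$ consist of the intersections with $\Gamma$ of all unions of at most this many sums, each of size at most $K''D/\gamma^2$. □

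The next proposition supplies the constant 2. It produces one small random set that leaves little signal in any member of a given family.

**Proposition 4.** *Let $z=\xi+w$ on a finite index set, with $w$ standard normal. Let $\mathcal F$ be a finite nonempty family of subsets with costs $q(F)\in[0,B]$. Suppose that $n\ge1$, that $T$ is a positive integer, and that*

$$\#F\le n\ \text{ for all }F\in\mathcal F,\qquad\sum_{F}e^{-q(F)}\le e^n,\qquad Tn\le B.$$

*There is a set $\hat A=\hat A(z)$ with $\#\hat A\le Tn$ such that, whenever $|\xi|^2_{F_*^c}\le B$ for some $F_*\in\mathcal F$,*

$$E|\xi|^2_{F\setminus\hat A}\le2q(F)+C_0BT^{-1/2}\quad\text{for every }F\in\mathcal F.$$

*The constant $C_0$ is absolute.*

*Proof.* Put $A_0=\emptyset$. Let $F_i$ maximize $|z|^2_{F\setminus A_{i-1}}-2q(F)$, call the maximum $V_i$, and put $A_i=A_{i-1}\cup F_i$. The $V_i$ are nonincreasing. Take $\hat A=A_T$.

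Let $\zeta$ be the maximum of

$$\Big(|w|_{\bigcup F}-\sqrt{2\textstyle\sum q(F)}\Big)_+$$

over sequences of between 1 and $T$ members of $\mathcal F$. Gaussian concentration and a union bound give

$$\mathrm P[\zeta>\sqrt{Tn}+u]\le Te^{Tn-u^2/2},\qquad u\ge0.$$

Hence $E\zeta^2\le CB$. Here and below in this proof, $C$ is absolute.

The choice of $F_1$ implies $|z|_{F_*\setminus F_1}\le|z|_{F_1\setminus F_*}+\sqrt{2B}$. Therefore

$$|\xi|_{F_1^c}\le\sqrt B+|z|_{F_*\setminus F_1}+|w|_{F_*}\le(2+\sqrt2)\sqrt B+|w|_{F_1}+|w|_{F_*}\le7\sqrt B+2\zeta.$$

Put $U=A_{T+1}\setminus F_1$, $\Sigma=\sum_{i=2}^{T+1}q(F_i)\le TB$ and $Y=7\sqrt B+3\zeta$. Then $|z|_U\le\sqrt{2\Sigma}+Y$, so

$$TV_{T+1}\le\sum_{i=2}^{T+1}V_i=|z|_U^2-2\Sigma\le Y^2+2Y\sqrt{2TB}.$$

For every $F$, it follows that

$$E|z|^2_{F\setminus\hat A}\le2q(F)+EV_{T+1}\le2q(F)+CBT^{-1/2}.$$

Since $E|w|_F^2\le B/T$, Minkowski's inequality completes the proof. □

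The last proposition is the exponential weighting bound of Leung and Barron (2006), in the affine form treated by Dalalyan and Salmon (2012).

**Proposition 5.** *Let $z\sim N(\xi,vI_p)$. Suppose that each of finitely many estimators $\hat\xi_k$ equals $z$ on a fixed set $A_k$ and a fixed vector elsewhere. Given $\pi_k>0$ with $\sum\pi_k\le1$, there is an estimator whose risk, for every $\xi$, is at most*

$$\min_k\big\{E|\hat\xi_k-\xi|^2+4v\log(1/\pi_k)\big\}.$$

*Proof.* Take $v=1$. Put $u_k=z-\hat\xi_k$ and $\hat r_k=|u_k|^2+2\#A_k-p$. Let $\omega$ be the probability vector proportional to $\pi_ke^{-\hat r_k/4}$. Then $\nabla\omega_k=-\frac12\omega_k(u_k-\sum_l\omega_lu_l)$. Consequently, Stein's unbiased estimate of the risk of $\sum\omega_k\hat\xi_k$ equals $\sum\omega_k\hat r_k$.

The vector $\omega$ minimizes $\sum\omega_k\hat r_k+4\sum\omega_k\log(\omega_k/\pi_k)$, whose second term is nonnegative. Thus $\sum_l\omega_l\hat r_l\le\hat r_k+4\log(1/\pi_k)$ for each $k$. Take expectations. □

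**Proof of Theorem 1.** Sections 4.1 to 4.3 construct an estimator from two lists of candidates. The first list suffices when the oracle risk is a large multiple of $H$. The second uses Proposition 3 to describe most of the oracle's frequencies at cost $O(L)=o(H)$, and Proposition 4 to search for the rest. Section 4.4 proves the lower bound.

### 4.1. Large oracle risk

Fix $\lambda>1$ and $0<\varepsilon<1$, and write $\kappa=\kappa_c(\lambda)$. Choose $1<a<\min(\lambda,1+\varepsilon)$ and $0<\gamma<\frac12$ so that

$$\lambda_0=a(1-2\gamma)^{-2}<\lambda.$$

Constants below may depend on these choices and on $c$, but not on $p$ or $\eta$. We take $p$ large.

Following Nemirovski (2000), draw an independent standard normal vector $w'$ and put

$$z'=z+\sqrt{a-1}\,w',\qquad z''=z-w'/\sqrt{a-1}.$$

These vectors are independent, with mean $\xi$ and coordinate variances $a$ and $v=a/(a-1)$. We apply Proposition 5 to $z''$, conditionally on $z'$, giving each list total weight $\frac12$. Averaging the result over $w'$ removes the randomization without increasing risk.

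Let $t$ attain $r=r_c(\eta)$, and define

$$\phi(g)=\min\{1,(g-\gamma)_+/(1-2\gamma)\}.$$

If $|g_j-s_j|\le\gamma$, then $\phi(g_j)\le|s_j|/(1-2\gamma)$ and $1-\phi(g_j)\le|1-s_j|/(1-2\gamma)$. Thus

$$E[\phi(g_j)z_j'-\xi_j]^2\le\lambda_0[s_j^2+(1-s_j)^2\xi_j^2].\tag{4.4}$$

The first list consists of the vectors $(\phi(g_j)z'_j)_{j\in\Gamma}$ for $g\in\mathcal G(\Gamma,\gamma,D)$ and $D=1,\dots,p$. Their weights are $1/(2p\,\#\mathcal G(\Gamma,\gamma,D))$. Taking $D=\lceil r\rceil$, Propositions 1 and 5 give

$$R(\hat\eta,\eta)\le\lambda_0r+C_1L\log(10r).$$

Put $M=2C_1/(\lambda-\lambda_0)$. The function $r^{-1}\log(10r)$ decreases for $r\ge1$, and $\log(10MH)\sim\log L$. Hence

$$R(\hat\eta,\eta)\le\lambda r\qquad\text{whenever }r\ge MH.\tag{4.5}$$

### 4.2. Level sets of the oracle

Suppose now that $r\le D:=MH$, and put $K=\log5D\sim\log L$. Let $\psi(s)=1-\lambda(1-s)^2$ and $\alpha=1-\lambda^{-1/2}$, so that $\psi(\alpha)=0$.

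Choose a grid $\alpha=\alpha_0<\dots<\alpha_{k+1}=1$ on which the increments $\beta_l=\psi(\alpha_{l+1})-\psi(\alpha_l)$ are at most $\frac\varepsilon2I(\alpha/c)$. They are positive and sum to 1. By (2.1) and Proposition 2, we can then fix $Q$ so that

$$\psi(\alpha_{l+1})\le(\kappa+\varepsilon)I_Q(\alpha_l/c),\qquad0\le l\le k.$$

In particular, $I_Q(\alpha/c)>0$. The step function $\bar\psi(s)=\sum_{l=0}^k\beta_l1\{s\ge\alpha_l\}$ satisfies

$$\psi(s)\le\bar\psi(s)\le(\kappa+\varepsilon)I_Q(s/c),\qquad|s|\le c.\tag{4.6}$$

Let $\Gamma_l=\{j\in\Gamma:s_j\ge\alpha_l\}$. By successive extension, choose $J_k\subset\dots\subset J_0$ with $J_l$ a maximal $Q$-dissociated subset of $\Gamma_l$. Proposition 2 and (4.6) give

$$\sum_l\beta_l\#J_l\le\sum_{j\in J_0}\bar\psi(s_j)\le(\kappa+\varepsilon)K,\qquad\#J_l\le m_*:=\frac K{I_Q(\alpha/c)}.\tag{4.7}$$

### 4.3. The second list

Put $M_1=\max\{1,\lambda M,2/I_Q(\alpha/c)\}$ and $B=M_1H$. Fix an integer $T$ with $C_0M_1T^{-1/2}\le\varepsilon$, and put $n=\varepsilon H/(vT)$. Let $\mathcal P$ be given by Proposition 3 at level $\alpha/2$, with the constant $\delta=n/D=\varepsilon/(vTM)$.

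For $P\in\mathcal P$, consider the sets

$$F(J,g)=\{j\in\langle J\rangle\setminus P:\ g_j\ge3\alpha/4\},\qquad\#J\le m_*,\quad g\in\mathcal G(\langle J\rangle,\alpha/4,D).$$

Let $\mathcal F_P$ consist of those of size at most $n$, indexed by $(J,g)$ and given cost $L\#J\le B$. Include also the empty set, at cost zero.

By (4.3), each net used here has log-cardinality $O(K^2)$. Since $\sum_{J\subset\Gamma}p^{-\#J}\le e$,

$$\sum_{F\in\mathcal F_P}e^{-q(F)}\le e^{O(K^2)}\le e^n.$$

Let $\hat A_P$ be the set obtained by applying Proposition 4 to $z'/\sqrt a$ on $\Gamma\setminus P$.

For each $P\in\mathcal P$ and $g\in\mathcal G(P,\gamma,D)$, the second list contains the candidate

$$\hat\xi_j=\begin{cases}\phi(g_j)z_j',&j\in P,\\ z_j'',&j\in\hat A_P,\\0,&\text{otherwise.}\end{cases}$$

The construction does not involve $\eta$. The list has $e^{O(L)}$ members, which receive equal weights.

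We now exhibit a good member. Choose $P$ for the oracle $t$ by Proposition 3, and choose $g$ within $\gamma$ of $(s_j)$ on $P$. For each $l$, choose $g^{(l)}$ within $\alpha/4$ of $(s_j)$ on $\langle J_l\rangle$. The set $F^{(l)}=F(J_l,g^{(l)})$ satisfies

$$\Gamma_l\setminus P\subset F^{(l)}\subset\{j:s_j\ge\alpha/2\}\setminus P.$$

It therefore has size at most $n$ and belongs to $\mathcal F_P$.

Outside $P\cup F^{(0)}$ we have $\lambda(1-s_j)^2>1$, so the signal energy there is at most $\lambda r\le B$. Proposition 4 yields

$$E|\xi|^2_{F^{(l)}\setminus\hat A_P}\le a(2L\#J_l+\varepsilon H).\tag{4.8}$$

On $P$, the risk of the candidate is bounded by (4.4). On $\hat A_P$ it is at most $vTn=\varepsilon H$, because $z''$ is independent of $z'$. On each remaining coordinate, (4.6) bounds the loss by

$$\xi_j^2\le\lambda(1-s_j)^2\xi_j^2+\sum_l\beta_l1\{j\in\Gamma_l\}\xi_j^2.$$

Add these bounds and use (4.7), (4.8) and Proposition 5. Uniformly over $r\le MH$,

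$$R(\hat\eta,\eta)\le\lambda r+2a(\kappa+\varepsilon)KL+(1+a)\varepsilon H+O(L).$$

Since $KL\sim H$ and $\varepsilon$ is arbitrary, this and (4.5) prove the upper bound in (2.2).

For finitely many values of $\lambda$, we can use a common $a$ and merge the lists at cost $O(1)$. A diagonal argument, with $\varepsilon\downarrow0$, gives one sequence of estimators that attains the bound for all rational $\lambda>1$. Approximation from below and continuity of $\kappa_c$ extend the bound to all $\lambda>1$.

### 4.4. Lower bound

Fix $s,\varepsilon\in(0,1)$, and put

$$m=\Big\lfloor\frac{(1-\varepsilon)\log L}{I(s/c)}\Big\rfloor,\qquad h^2=2(1-\varepsilon)L,\qquad\text{so that}\quad mh^2\sim\frac{2(1-\varepsilon)^2H}{I(s/c)}.\tag{4.9}$$

Choose $s'\in(s,1)$ with $(1-\varepsilon)I(s'/c)<I(s/c)$, and an integer $Q$ with $s'Q/(Q+1)\ge s$. Let $\Theta$ be the set of means for which $\xi$ equals $h$ on a $2Q$-dissociated set $\{j_1,\dots,j_m\}$ and vanishes elsewhere. We prove that

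$$\sup_\Theta r_c(\eta)\le(1-s)^2mh^2+o(H),\qquad\inf_{\hat\eta}\sup_\Theta R(\hat\eta,\eta)\ge(1-o(1))mh^2.\tag{4.10}$$

*The oracle.* Give the $m$-dimensional torus its Haar probability. Let $f_0$ be the uniform density on $\{u:\sum\cos u_i\ge ms'/c\}$. Cramér's theorem gives

$$\int f_0^2=e^{mI(s'/c)+o(m)}=o(L).$$

Convolve $f_0$ in each variable with the Fejér kernel of degree $Q$. By symmetry, the $m$ cosines then have a common mean, which is at least $s/c$. Mixing with the constant density produces an even density $f$, of degree at most $Q$ in each variable, with

$$\int f\cos u_i=s/c\quad(1\le i\le m),\qquad\int f^2\le\int f_0^2.$$

Put $u(x)=(\pi j_ix/p)_{i\le m}$ and

$$t_x=\frac1{2p}\Big[\frac{c+1}2f(u(x))-\frac{c-1}2f\big(u(x)+(\pi,\dots,\pi)\big)\Big].$$

By dissociativity, averaging over $u(x)$, $x\in G$, agrees with Haar integration for trigonometric polynomials of degree at most $2Q$ in each variable. Hence $t\in N_c$ and $s_{j_i}(t)=s$ for every $i$. By (4.1), $d(t)\le c^2\int f^2=o(L)$. This proves the first part of (4.10).

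*The estimator.* We use a sparse prior of the kind introduced by Donoho et al. (1992). Take $m$ disjoint blocks of size $\lfloor p/m\rfloor$ in $\Gamma$. Independently in each block, choose one uniform location $j_i$ and set $\xi_{j_i}=h$.

The posterior probability of the true location in block $i$ is at most

$$\exp\{h(h+w_{j_i}-\max w_j)\},$$

where the maximum runs over the other locations in the block. That maximum is $(1+o_P(1))\sqrt{2L}$, so the posterior probability tends to zero in probability. The Bayes risk is therefore at least $(1-o(1))mh^2$.

A fixed nontrivial relation with coefficients bounded by $2Q$ has prior probability at most $2Q/\lfloor p/m\rfloor$. There are at most $(4Q+1)^m=L^{O(1)}$ such relations. Thus $\Theta$ has prior probability tending to 1.

Projecting an estimator onto the ball of radius $h\sqrt m$ does not increase its loss on the support of the prior, and bounds that loss by $4mh^2$. The complement of $\Theta$ then contributes $o(mh^2)$ to its average risk. This proves the second part of (4.10).

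By (4.9) and (4.10), the lower limit in (2.2) is at least

$$2(1-\varepsilon)^2\,\frac{1-\lambda(1-s)^2}{I(s/c)}.$$

Let $\varepsilon\downarrow0$ and optimize over $s$. □

**Remark.** For $c=1$, take instead $f$ to be a product of Fejér kernels of degree $Q>\sqrt\lambda$, with $m=\lfloor\log L/\log(2Q+1)\rfloor$. Then all eigenvalues lie in $[0,1]$, $s_{j_i}=Q/(Q+1)$ and $d(t)\le L$. The same argument gives the lower bound of order $H$ claimed in Section 3.

**Proof of Theorem 2.** Take $s=s_\tau$ in Section 4.4. By (4.9) and (4.10), $\Theta\subset\{r_c\le\tau H\}$ for large $p$. Letting $\varepsilon\downarrow0$ gives the lower bound, since $2/I(s_\tau/c)=\tau/(1-s_\tau)^2$.

For the upper bound, choose $\lambda,\kappa>0$ so that the strictly convex function $\lambda(1-s)^2+\kappa I(s/c)$ has derivative 0 and value 1 at $s_\tau$. Its value at $s=0$ is $\lambda$, so $\lambda>1$. Its minimum is 1, so $\kappa=\kappa_c(\lambda)$. Theorem 1 bounds the maximum risk by $(\lambda\tau+2\kappa+o(1))H$, and

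$$\lambda\tau+2\kappa=\frac{2[\lambda(1-s_\tau)^2+\kappa I(s_\tau/c)]}{I(s_\tau/c)}=\frac\tau{(1-s_\tau)^2}.\qquad□$$

**Proof of Theorem 3.** Put

$$X_x=(pL)^{-1/2}\sum_{j\in\Gamma}\chi_j(x)(w_j^2-1),\qquad X(t)=\sum_xt_xX_x,\qquad\ell(t)=\sum_{j\in\Gamma}s_j^2w_j^2.$$

The loss is $\ell(\hat t)$, and $\hat t$ maximizes $2\sqrt{pL}\,X(t)-\ell(t)$.

*An exponential moment.* As in the random energy model (Derrida, 1981), consider $Z(\beta)=(2p)^{-1}\sum_xe^{\beta LX_x}$. We have $\log Ee^{u(w_j^2-1)}=u^2+O(|u|^3)$ near $u=0$, and

$$\sum_{j\in\Gamma}\chi_j(x)\chi_j(x')=\frac p2\big(1\{x=x'\}+1\{x=-x'\}\big)+O(1).$$

Uniformly over $x,x'\notin\{0,p\}$, it follows that $Ee^{\beta LX_x}\sim p^{\beta^2/2}$. Likewise, $Ee^{\beta L(X_x+X_{x'})}$ is asymptotic to $p^{\beta^2}$ if $x\ne\pm x'$, and to $p^{2\beta^2}$ otherwise. The points $0$ and $p$ contribute $O(p^{\beta^2-1})$ to $EZ(\beta)$. Chebyshev's inequality gives

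$$p^{-\beta^2/2}Z(\beta)\to1\quad\text{in probability},\qquad0<\beta<1.\tag{4.11}$$

*The selected weights have large variance.* Fix $0<\delta<1/6$ and put $\beta=1-2\delta$. The probability vector proportional to $e^{\beta LX_x}$ gives the set $\{|X_x-\beta|>\delta\}$ mass at most

$$\frac{Z(\beta+\delta)p^{-\delta(\beta+\delta)}+Z(\beta-\delta)p^{\delta(\beta-\delta)}}{Z(\beta)}=O_P(p^{-\delta^2/2}).$$

With probability tending to 1, conditioning on the complementary set therefore defines a vector $t^\circ\in N_1$ with

$$X(t^\circ)\ge1-3\delta,\qquad d(t^\circ)\le2p\max_xt_x^\circ=O_P(p^{1/2-\delta}).$$

Since $\max_jw_j^2=O_P(L)$, comparison of $\hat t$ with $t^\circ$ shows that $X(\hat t)\ge1-3\delta-o_P(1)$. The entropy inequality on $G$ and (4.1) give

$$\beta LX(\hat t)\le\log2d(\hat t)+\log Z(\beta).$$

Now $\beta(1-3\delta)-\beta^2/2=\frac12-3\delta+4\delta^2$. By (4.11), $d(\hat t)\ge D:=p^{1/2-3\delta}$ with probability tending to 1.

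*Large variance forces large loss.* We use chaining as in Rudelson and Vershynin (2008). Put $b_j=\min(w_j^2,1)$ and $\bar b=Eb_j$. On $\{t\in N_1:d(t)=D\}$, the process $Y(t)=\sum_js_j^2(b_j-\bar b)$ has sub-Gaussian increments for the metric $2\sqrt D\max_j|s_j(t)-s_j(t')|$.

By Proposition 1, the entropy of the eigenvalue vectors at sup-norm scale $\gamma$ is $O(L^2/\gamma^2)$. Apply Dudley's bound down to $\gamma=1/p$, where the remaining increments are deterministically $O(1)$. This gives

$$E\sup|Y(t)|=O(\sqrt D\,L^2)=o(D).$$

With probability tending to 1, therefore, $\ell(t)\ge\bar bD/2$ whenever $d(t)=D$.

If $d(t)>D$, mix $t$ with the uniform weights until $d=D$. This shrinks $s_1,\dots,s_{p-1}$ by a common factor and leaves $s_0$ fixed, so it does not increase $\ell$. Hence $\ell(\hat t)\ge\bar bD/2$ with probability tending to 1. Taking $3\delta<\varepsilon$ completes the proof. □
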